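\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Obs}[Thm]{Observation}
\newtheorem{Corollary}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{A Per-Input PTAS for the Consensus Clustering Problem\\
with a Fixed Number of Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Consensus Clustering, $l$ partitions of a set of $n$ elements must be
summarized by a single partition. When the summary has at most $k$ sets,
Bonizzoni, Della Vedova and Dondi gave a polynomial time approximation scheme
(PTAS) for the sum of its distances from the inputs. We show that the factor
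$1+\eps$ can be guaranteed for each of the $l$ distances separately, and against
all solutions at once. For fixed $k$, a randomized algorithm running in time
$l^{O(\eps^{-2}\log(1/\eps))}n^{O(1)}$ lists partitions with at most $k$ sets, so
that every such partition is matched by a listed one that is at most $1+\eps$ times
as far from \emph{every} input. Cluster sizes and quotas for a fixed number of groups can
be imposed exactly. This gives a PTAS for the maximum distance, for every
monotone norm, for objectives with outliers, and for a fixed number of summaries.
The exponent of $l$ is optimal up to the logarithm, unconditionally. We also prove
that the original problem is NP-hard already on two input partitions.
\end{abstract}

\section{Introduction}

A gene expression experiment can be recorded as a partition of the genes into
sets with similar behavior. Different experiments yield different partitions, and
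Filkov and Skiena~\cite{FS} proposed to integrate them through \textsc{Consensus
Clustering}. The distance between two partitions is the number of pairs that are
together in one and apart in the other, and one looks for a partition whose total
distance from the inputs is minimum. The total, however, does not say how well
any given experiment is represented. One may prefer a consensus that is close to
all experiments, or one that disregards the failed experiments, or a few
consensus partitions for different conditions.

For the total distance the problem is APX-hard on three inputs~\cite{BDDJ}. The
ratio $4/3$ of Ailon, Charikar and Newman~\cite{ACN} has recently been lowered to
$1.21+\eps$~\cite{ACCDN}. For the maximum distance, Das and Kumar~\cite{DK}
obtained a ratio below $2$. Constant ratios are also known under fairness
constraints, both for the $\ell_p$ norms of the distances~\cite{CCDNN} and for
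several consensus partitions~\cite{CCDN}. These results put no bound on the
number of sets of the output.

We consider outputs with at most $k$ sets. For this restriction Bonizzoni, Della
Vedova and Dondi~\cite{BDD} gave a PTAS for the total distance, building on the
scheme of Giotis and Guruswami~\cite{GG} for \textsc{Correlation Clustering}, and
proved NP-hardness on three inputs. A PTAS was also obtained by Coleman and
Wirth~\cite{CW}. Karpinski and Schudy~\cite{KS} reached the running time
$n^2 2^{O(k^6/\eps^2)}$ for \textsc{Correlation Clustering} with $k$ clusters, as
an instance of a general scheme for rigid constraint satisfaction problems. Each
of these schemes controls one sum over the pairs of elements. To our knowledge no
PTAS was known for the maximum distance, even for $k=2$.

We strengthen the theorem of~\cite{BDD} from a guarantee on the sum to a
guarantee on each of its terms. For fixed $k$ and $\eps$ we compute in polynomial
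time one list of partitions that approximates, input by input, every possible
solution (Theorem~\ref{thm:main}). Thus the objective can be chosen afterwards,
and it need not be additive or convex (Corollary~\ref{cor:all}). Such a list is an
approximate Pareto set in the sense of Papadimitriou and Yannakakis~\cite{PY}.
Their general bound on its size is exponential in the number of criteria. Here
there is one criterion for each of the $l$ inputs, and the size is nevertheless
polynomial in $l$. The algorithm also meets prescribed sizes and group quotas
exactly. For a fixed $\ell_p$ norm, a variant runs in time polynomial with an
exponent independent of $k$ and $\eps$ (Theorem~\ref{thm:lp}). In
Section~\ref{sec:hard} we reduce the number of inputs needed for NP-hardness from
three to two, which is the least possible, and we show that the list may need
$l^{\Omega(1/\eps^2)}$ members.

Several ingredients come from earlier work. Linearizing a quadratic program by a
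guessed sample, and then rounding a relaxation, is the method of Arora, Karger and
Karpinski~\cite{AKK}. It gives an additive error $\eps n^2$, which may be far
larger than the distances we must preserve. We estimate a sum of vectors from a
small sample as in Inaba, Katoh and Imai~\cite{IKI}. From the work of Li, Ma and
Wang on strings~\cite{LMW} we take two ideas: a few inputs reveal the positions
that matter, and logarithmically many positions suffice to estimate all
distances. The main task is to make these ideas work for a quadratic distance, when the
clusters have very different sizes and each input has its own error tolerance.

\section{The problem}
\label{sec:problem}

Let $V$ be a universe of $n$ elements, and write $[k]=\{1,\dots,k\}$. For a
partition $\pi$ of $V$, let $\pi[u]$ be the set of $\pi$ that contains $u$.

\begin{Def}
The \emph{distance} $d(\pi,\sigma)$ is the number of unordered pairs of elements
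that are co-clustered in exactly one of $\pi,\sigma$. Equivalently,
$2d(\pi,\sigma)=\sum_{u\in V}|\pi[u]\sd\sigma[u]|$.
\end{Def}

This distance satisfies the triangle inequality. The input consists of partitions
$\pi_1,\dots,\pi_l$ of $V$, each with any number of sets, which we call
\emph{blocks}. A \emph{$k$-partition} is a tuple $(C_1,\dots,C_k)$ of disjoint,
possibly empty sets with union $V$; the indices $c\in[k]$ are its \emph{labels}.
The problem \textsc{k-Min-CC} of~\cite{BDD} asks for a $k$-partition $\pi$
minimizing $\sum_i d(\pi,\pi_i)$, and \textsc{k-Min-CC}$(l)$ is its restriction to
$l$ inputs. Unless stated otherwise, $k,l\ge2$ and $0<\eps\le1/2$.

An instance may also contain \emph{quotas}. These consist of a partition of $V$
into groups $V_1,\dots,V_g$ and integers $m_{cj}\ge0$ with $\sum_c m_{cj}=|V_j|$. A
$k$-partition is \emph{feasible} if $|C_c\cap V_j|=m_{cj}$ for all $c$ and $j$.
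For $g=1$ the quotas prescribe the cluster sizes. We write $g=0$ when there are
no quotas, and then every $k$-partition is feasible.

\begin{Def}
A partition $\pi$ \emph{$\eps$-dominates} $\sigma$ if
$d(\pi,\pi_i)\le(1+\eps)\,d(\sigma,\pi_i)$ for every $i\in[l]$. An
\emph{$\eps$-Pareto list} is a list of feasible $k$-partitions such that every
feasible $k$-partition is $\eps$-dominated by one of its members.
\end{Def}

For $f,f'\in\mathbb R^V$ and $X\subseteq V$ put
\[
f(X)=\sum_{u\in X}f(u),\qquad
\langle f,f'\rangle_{\pi_i}=\sum_{X\in\pi_i}f(X)f'(X),\qquad
\|f\|_{\pi_i}^2=\langle f,f\rangle_{\pi_i}.
\]
We identify a $k$-partition with the tuple $x$ of indicator vectors
$x_c=\one_{C_c}$. Counting the pairs co-clustered in $\pi_i$, in $x$, and in both
gives
\begin{equation}\label{eq:dist}
d(x,\pi_i)=\frac12\sum_{X\in\pi_i}|X|^2+\frac12\sum_c x_c(V)^2
-\sum_c\|x_c\|_{\pi_i}^2 .
\end{equation}

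\section{The PTAS}
\label{sec:ptas}

This section proves the following results. The constants in the $O(\cdot)$
notation are absolute.

\begin{Thm}\label{thm:main}
There is a randomized algorithm that, with probability at least $1-2^{-n}$,
computes an $\eps$-Pareto list in time
\[
(k/\eps)^{O\left(k/\eps+(gk+\log l)/\eps^2\right)}\,n^{O(1)} .
\]
\end{Thm}

For fixed $k$ and $g$ this is the running time stated in the abstract.

\begin{Corollary}\label{cor:all}
Fix $k$, $g$ and $b$. Let $\Psi:\mathbb R_{\ge0}^l\to\mathbb R_{\ge0}$ be
computable in polynomial time and nondecreasing in each coordinate, with
$\Psi(ty)\le t\Psi(y)$ for $t\ge1$. There is a randomized PTAS for choosing
$k$-partitions $\sigma_1,\dots,\sigma_b$ that minimize
\[
\Psi\Big(\min_{a\in[b]} d(\sigma_a,\pi_1),\ \dots,\
\min_{a\in[b]} d(\sigma_a,\pi_l)\Big).
\]
This remains true if the counts $|C_c\cap V_j|$ of each $\sigma_a$ must satisfy a
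condition that can be tested in polynomial time.
\end{Corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to each of the at most $(n+1)^{gk}$ admissible
systems of quotas, with enough repetitions for a union bound. Try all $b$-tuples
from the union of the lists. Replacing each member of an optimal tuple by a
partition that $\eps$-dominates it multiplies each argument of $\Psi$ by at most
$1+\eps$.
\end{proof}

The PTAS of~\cite{BDD} is the case where $b=1$, $g=0$ and $\Psi$ is the sum. Other
choices of $\Psi$ are the maximum, any efficiently computable monotone norm, the
geometric mean, and the sum or maximum after discarding any given number of
largest distances. Size bounds and proportional representation of the groups are
admissible conditions. For $\ell_p$ norms we can remove $\log l$ from the
exponent.

\begin{Thm}\label{thm:lp}
For every integer $p\ge1$, a feasible $k$-partition minimizing
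$(\sum_i d(\pi,\pi_i)^p)^{1/p}$ within a factor $1+\eps$ can be computed with
probability at least $1-2^{-n}$ in time
$(k/\eps)^{O((k+p)/\eps+gk/\eps^2)}(nl)^{O(1)}$.
\end{Thm}

Both algorithms repeat a random \emph{trial}, which runs in \emph{list mode} for
Theorem~\ref{thm:main} and in \emph{norm mode} for Theorem~\ref{thm:lp}. Let us
describe how a trial approaches an unknown target solution. It guesses the input
nearest to the target and packs its blocks into a $k$-partition $\beta$. The
target arises from $\beta$ by moving some elements. A few more inputs give small
sets of candidates for these moves, and the other moves can be undone with little
harm to any input. Moves that involve a large cluster are too expensive to be
rounded, but they are few, so we guess them. For the remaining moves we replace
the concave term of~\eqref{eq:dist} by a tangent at a sampled point, solve a convex
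program and round. Violations of the quotas are charged in the program at a price
that pays for repairing them at the end.

Let $\eta$ be a sufficiently small constant multiple of $\eps$, rounded down so that
$1/\eta$ is an integer. In list mode let $p=\lceil(\ln l)/\eta\rceil$, so that
$l^{1/p}\le e^\eta\le 2$. In both modes let
\[
M=\frac{k+p}{\eta}+\frac{gk}{\eta^2},\qquad K=\frac{4k^2}{\eta^2}.
\]
A \emph{packing} of a partition is a $k$-partition whose sets are unions of its
blocks. The \emph{greedy packing} follows Graham's rule~\cite{Gr}: it takes the
blocks by nonincreasing size and adds each one to a currently smallest set.

The trial chooses a $k$-partition $\beta=(B_1,\dots,B_k)$, numbers $s_c>0$ and
vectors $z_c\in\mathbb R^V$. In terms of these, let $\chi_c(u)=-1$ for $u\in B_c$
and $\chi_c(u)=1$ otherwise. For $x=(x_1,\dots,x_k)$ with $x_c\in\mathbb R^V$,
define
\begin{align*}
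P(x)&=\sum_c s_c\sum_{j=1}^g|x_c(V_j)-m_{cj}|, &
\Phi(x)&=\frac12\sum_c x_c(V)^2+P(x),\\
L_i(x)&=-2\sum_c\langle x_c-\one_{B_c},z_c\rangle_{\pi_i}, &
U_i(x)&=\kappa_i+\Phi(x)+L_i(x),
\end{align*}
where $\kappa_i=\frac12\sum_{X\in\pi_i}|X|^2+
\sum_c(\|z_c\|_{\pi_i}^2-2\langle\one_{B_c},z_c\rangle_{\pi_i})$. The functions
$U_i$ are convex. By~\eqref{eq:dist}, every $k$-partition $x$ satisfies
\begin{equation}\label{eq:tangent}
U_i(x)=d(x,\pi_i)+P(x)+\sum_c\|x_c-z_c\|_{\pi_i}^2 .
\end{equation}

\medskip
\noindent\textbf{Algorithm 1: one trial.} Each random choice uses fresh
randomness. A draw from an empty set is blank, and blank draws contribute nothing
to the sums.
\begin{enumerate}
\item Choose $i_0\in[l]$ and $r_0\in[n^2]$ uniformly. Let $\beta=(B_1,\dots,B_k)$
be the greedy packing of $\pi_{i_0}$, with its sets in uniformly random order. Let
$\tau$ be the integer power of $2$ such that $\rho:=k\tau^2$ lies in
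$[80r_0,320r_0)$. Choose each $\mu_c$ uniformly in $\{\tau,2\tau,\dots,k\tau\}$.
Put
\[
s_c=|B_c|+\mu_c,\qquad \delta_i(u)=|\beta[u]\sd\pi_i[u]|,\qquad
q_i=d(\beta,\pi_i)+r_0 .
\]

\item Choose a length uniformly in $\{0,\dots,1600/\eta\}$ and draw a sequence $I$
of indices in $[l]$ of that length. Draws are uniform in list mode and
proportional to $q_i^p$ in norm mode. Let $Z$ be the union of the sets $B_a$ with
$s_a<k\tau/\eta$. Let $N_c$ consist of all $u$ such that $\delta_i(u)\ge\eta s_c$
for some $i\in I$, together with all of $Z$ if $s_c<k\tau/\eta$.

\item Call $c$ \emph{heavy} if $s_c>\rho/M$, and \emph{light} otherwise. For each
heavy $c$, form $G_c\subseteq N_c$ by keeping each element independently with
probability $1/(kK)$.

\item For each $c$ make $t_c=\lceil M\mu_c^2/\rho\rceil$ draws. A draw is blank
with probability $1/2$, and otherwise is a uniform element of $N_c$. Put
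\[
z_c=\one_{B_c}+\frac{\mu_c}{t_c}\sum_{\text{draws }u}\chi_c(u)\one_{\{u\}} .
\]

\item Let $Q$ be the polytope of all $x\ge0$ with $\sum_c x_c=\one_V$ such that
\[
x_c=\one_{B_c\sd G_c}\ \ (c\text{ heavy}),\qquad x_c(V)\le s_c\ \ (c\in[k]),\qquad
\sum_c s_c\|x_c-\one_{B_c}\|_1\le5\rho .
\]
\emph{List mode.} Make $M$ draws. A draw is blank with probability $1/2$, and
otherwise is a pair $(u,c)$ with $u\in N_c$, chosen with probability proportional
to $s_c$. Put
\[
\widehat L_i=-\frac{10\rho}{M}\sum_{\text{draws }(u,c)}
\frac{\chi_c(u)\,z_c(\pi_i[u])}{s_c}.
\]
Minimize $\Phi(x)$ over $x\in Q$ subject to $L_i(x)\le\widehat L_i+30\eta\rho$ for
all $i$.

\emph{Norm mode.} Minimize the $\ell_p$ norm of $(\max\{r_0,U_i(x)\})_{i\in[l]}$
over $x\in Q$.

In both modes an additive error $\eta\rho$ in the objective is allowed. If the
program is infeasible, return nothing.

\item Give each $u$ the label $c$ with probability $x_c(u)$, independently,
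obtaining $\hat x$. Within each group, move elements from sets above their quota to
sets below it until all quotas are met. Return the resulting $k$-partition $\pi$.
\end{enumerate}

The norm $\|x_c-\one_{B_c}\|_1$ is affine on $[0,1]^V$, so Step~5 minimizes an
explicit convex function over an explicit rational polytope. The ellipsoid
method~\cite{GLS} does so in polynomial time. A trial therefore takes time
polynomial in $n$, $l$ and $M$, and any partition it returns is feasible. Note that
Step~4 always gives
\begin{equation}\label{eq:z}
|z_c(X)|\le s_c\qquad\text{for every }X\subseteq V.
\end{equation}

\subsection{Analysis of the Algorithm}

The first two lemmas show that $\beta$ can be made close to the target.

\begin{Lem}\label{lem:pack}
If $\beta$ is the greedy packing of a partition $\pi$, then
$d(\beta,\pi)\le4d(\sigma,\pi)$ for every $k$-partition $\sigma$.
\end{Lem}

\begin{proof}
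Pick a uniform element of each block independently, and give the whole block the
label that this element has in $\sigma$. Two blocks $X,X'$ are merged with
probability equal to the fraction of $X\times X'$ that is co-clustered in $\sigma$.
The expected distance of this packing from $\pi$ is thus at most $d(\sigma,\pi)$.
Hence a packing $\omega$ nearest to $\pi$ has $d(\omega,\pi)\le d(\sigma,\pi)$.

Let $\lambda$ be the least size of a set of $\omega$. Let $T$ be the total size of
the blocks other than the $k$ largest. Suppose that the set of $\omega$ with label
$c$ has size $n_c$ and that its largest block has size $a_c$ (zero if the set is
empty). Then
\[
2d(\omega,\pi)\ge\sum_c n_c(n_c-a_c)\ge\lambda T .
\]
Moving a block $X$ from set $c$ to another set of size $\lambda$ changes the
distance by $|X|(\lambda-n_c+|X|)$, which must be nonnegative. Taking $X$ smallest
in its set, we see that a set with at least two blocks has size at most $2\lambda$.
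So the sets of $\omega$ larger than $2\lambda$ are single blocks. Let $t<k$ be their
number. In any packing at least $k-t$ sets avoid these blocks, and they contain at
most $2\lambda(k-t)$ elements in total. Hence every packing has a set of size at
most $2\lambda$.

The greedy rule puts the $k$ largest blocks into empty sets. It adds each other
block to a set whose current size is at most the final minimum size, and so at most
$2\lambda$. Therefore $d(\beta,\pi)\le2\lambda T\le4d(\omega,\pi)$.
\end{proof}

\begin{Lem}\label{lem:match}
Let $\beta$ and $\sigma=(C_1,\dots,C_k)$ be $k$-partitions. The sets of $\beta$ can
be ordered as $B_1,\dots,B_k$ so that
$\sum_c(|B_c|+|C_c|)\,|B_c\sd C_c|\le16\,d(\beta,\sigma)$.
\end{Lem}

\begin{proof}
Match $B\in\beta$ with $C\in\sigma$ if $|B\cap C|>\frac12\max\{|B|,|C|\}$. Each set
has at most one partner. Give partners the same label and complete the order
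arbitrarily. Let $f(u)=|\beta[u]\sd\sigma[u]|$, so that $f(V)=2d(\beta,\sigma)$. For
a matched label $c$,
\[
(|B_c|+|C_c|)\,|B_c\sd C_c|\le4|B_c\cap C_c|\,|B_c\sd C_c|=4f(B_c\cap C_c).
\]
Let $V'$ be the set of elements outside the intersections of partners. For
$u\in V'$ we have
$f(u)\ge\frac12\max\{|\beta[u]|,|\sigma[u]|\}\ge\frac14(|\beta[u]|+|\sigma[u]|)$.
All unmatched sets lie in $V'$, so
\[
\sum_{c\text{ unmatched}}(|B_c|+|C_c|)^2
\le2\sum_{c\text{ unmatched}}(|B_c|^2+|C_c|^2)\le8f(V').
\]
The sum in the statement is therefore at most $8f(V)$.
\end{proof}

Fix a feasible target $\sigma^*=(C^*_1,\dots,C^*_k)$, put $r_i=d(\sigma^*,\pi_i)$,
and assume for now that all $r_i$ are positive. Write $e_c=|B_c\sd C_c^*|$. We say
that Step~1 \emph{succeeds} if $r_0=r_{i_0}=\min_{i\in[l]}r_i$, the order of $\beta$
is as in Lemma~\ref{lem:match} for $\sigma^*$, and
$\mu_c=\tau\max\{1,\lceil e_c/\tau\rceil\}$ for all $c$.

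The first two conditions give $d(\beta,\sigma^*)\le5r_0$ and
$\sum_c(|B_c|+|C_c^*|)e_c\le80r_0\le\rho$. In particular
$\sum_c e_c^2\le\rho=k\tau^2$, so the required $\mu_c$ are at most $k\tau$. Step~1
thus succeeds with probability at least $1/(ln^2k^{2k})$, and we condition on this
event. Since $\mu_c\le e_c+\tau$, we have
\begin{equation}\label{eq:basic}
e_c\le\mu_c,\qquad |C_c^*|\le s_c,\qquad \sum_c\mu_c^2\le4\rho,\qquad
\sum_c s_ce_c\le5\rho .
\end{equation}
Moreover, for every $i\in[l]$,
\begin{equation}\label{eq:scale}
r_0\le q_i\le7r_i,\qquad \rho\le320r_0\le320r_i,\qquad \sum_u\delta_i(u)\le2q_i .
\end{equation}

An element $u\in B_a\cap C_c^*$ with $a\ne c$ is a \emph{move}, with \emph{ends}
$a,c$ and \emph{weight} $w(u)=s_a+s_c$. The total weight of the moves is
$\sum_c s_ce_c\le5\rho$. A move is \emph{long} if $w(u)\ge k\tau/\eta$, and input $i$
\emph{flags} it if $\delta_i(u)\ge\eta w(u)$. Let $A(I)$ be the set of long moves
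flagged by no input in $I$. Let $h_i(I)$ be the total weight of the moves in $A(I)$
flagged by $i$. Finally, let $\sigma=(C_1,\dots,C_k)$ be obtained from $\sigma^*$ by
giving each element of $A(I)$ the label it has in $\beta$, and put
$D_c=B_c\sd C_c$.

\begin{Lem}\label{lem:undo}
For every $I$ we have $D_c\subseteq N_c$ and $|D_c|\le e_c$ for all $c$, and
\[
d(\sigma,\pi_i)+P(\sigma)\le r_i+30\eta\rho+2h_i(I)\qquad\text{for all }i.
\]
\end{Lem}

\begin{proof}
The set $D_c$ consists of the moves outside $A(I)$ that have $c$ as an end, so
$|D_c|\le e_c$. Let $u\in D_c$. If some $i\in I$ flags $u$, then
$\delta_i(u)\ge\eta s_c$ and $u\in N_c$. Otherwise $u$ is not long. Then
$s_a<k\tau/\eta$ for both ends $a$ of $u$, and $u\in Z\subseteq N_c$.

Now undo the moves of $A(I)$ one at a time. Let $(C'_1,\dots,C'_k)$ be the current
partition, and let $u\in B_a\cap C'_c$ be the next move. Let $f$ be $1$ on
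$\pi_i[u]$ and $-1$ elsewhere. Returning $u$ to label $a$ changes the distance from
$\pi_i$ by $f(C'_c\setminus\{u\})-f(C'_a)$. These two sets differ from $B_c$ and
$B_a$ in at most $e_c$ and $e_a$ elements, respectively. So the change is at most
\[
f(B_c)-f(B_a)+e_a+e_c
=2\big(|B_c\cap\pi_i[u]|+|B_a\setminus\pi_i[u]|\big)-|B_a|-|B_c|+e_a+e_c .
\]
The quantity in parentheses is at most $\min\{\delta_i(u),w(u)\}$. The penalty $P$
grows by at most $w(u)=|B_a|+|B_c|+\mu_a+\mu_c$. Hence the distance plus the penalty
grows by at most
\[
2\min\{\delta_i(u),w(u)\}+2(\mu_a+\mu_c)\le2\min\{\delta_i(u),w(u)\}+4\eta w(u),
\]
where we used $\mu_a,\mu_c\le k\tau\le\eta w(u)$. This is at most $6\eta w(u)$ if $i$
does not flag $u$, and at most $2w(u)+6\eta w(u)$ if it does. Summing over $A(I)$
and using $P(\sigma^*)=0$ proves the claim.
\end{proof}

In what follows $r$, $q$ and $h(I)$ denote vectors indexed by $[l]$.

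\begin{Lem}\label{lem:select}
With probability at least $\eta^{O(M)}$, Step~2 gives $s_c|N_c|\le K\rho$ for all
$c$, together with
\begin{equation}\label{eq:h}
h_i(I)\le\eta q_i\ \text{ for all }i\quad\text{(list mode)},\qquad
\|h(I)\|_p\le2\eta\|q\|_p\quad\text{(norm mode)}.
\end{equation}
\end{Lem}

\begin{proof}
Call $i$ \emph{useful} for $I$ if $h_i(I)>\eta q_i$. Appending a useful index to $I$
lowers the weight of $A(I)$ by more than $\eta q_i$. So a sequence in which each
index is useful for the preceding ones has $\sum_{i\in I}q_i\le5\rho/\eta$.
By~\eqref{eq:scale}, its length is at most $1600/\eta$.

Suppose that $I$ violates~\eqref{eq:h}. We claim that the next draw is useful with
probability at least $(\eta^2/2)^p$. In list mode a useful index exists, and it is
drawn with probability $1/l\ge e^{-p}$. In norm mode let $q'$ agree with $q$ on the
useful indices and vanish elsewhere. Since
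$h_i(I)\le\sum_u\delta_i(u)/\eta\le2q_i/\eta$, we get
\[
2\eta\|q\|_p<\|h(I)\|_p\le\eta\|q\|_p+(2/\eta)\|q'\|_p .
\]
Thus $\|q'\|_p^p/\|q\|_p^p\ge(\eta^2/2)^p$, as claimed.

We may view Step~2 as drawing $1600/\eta$ indices and keeping a prefix of uniform
length. With probability at least $(\eta^2/2)^{1600p/\eta}$, every draw is useful
until~\eqref{eq:h} first holds. In that case~\eqref{eq:h} does hold for some prefix,
since otherwise one more useful index would give too long a sequence. The first
such prefix is kept with probability $1/(1+1600/\eta)$. The product of the two
probabilities is $\eta^{O(M)}$.

For this prefix, input $i$ contributes at most $2q_i/(\eta s_c)$ elements to $N_c$.
Also $|Z|\le k^2\tau/\eta$, and $Z$ is added only if $s_c<k\tau/\eta$. Hence
$s_c|N_c|\le10\rho/\eta^2+k^2\rho/\eta^2\le K\rho$.
\end{proof}

From now on fix a sequence $I$ as in Lemma~\ref{lem:select}. This also fixes
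$\sigma$.

\begin{Lem}\label{lem:heavy}
With probability at least $4^{-M}(kK)^{-5M}$, Step~3 gives $G_c=D_c$ for all heavy
$c$. In that case $\sigma\in Q$.
\end{Lem}

\begin{proof}
Summing over the heavy labels, we have $\sum|D_c|\le5M$ by~\eqref{eq:basic} and
$\sum|N_c|\le kKM$ by Lemma~\ref{lem:select}. As $D_c\subseteq N_c$, the probability
is at least $(kK)^{-5M}(1-1/(kK))^{kKM}\ge(kK)^{-5M}4^{-M}$. The other constraints
of $Q$ follow from $|D_c|\le e_c$ and~\eqref{eq:basic}.
\end{proof}

The next two lemmas compare the draws of the algorithm with ideal draws that
depend on $\sigma$. We use McDiarmid's inequality~\cite{McD}: if a function $F$ of
independent variables changes by at most $a_j$ when only the $j$-th variable
changes, then $\Pr[F\ge\E F+t]\le\exp(-2t^2/\sum_j a_j^2)$ for $t\ge0$. Let
\[
R_i=\sum_c\|\one_{C_c}-z_c\|_{\pi_i}^2
\]
be the error term of~\eqref{eq:tangent} at $\sigma$.

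\begin{Lem}\label{lem:tangent}
With probability at least $\frac12(2kK)^{-5M}$, Step~4 gives
$\|R\|_p\le16\eta\rho\,l^{1/p}$.
\end{Lem}

\begin{proof}
Let an ideal draw for label $c$ return each element of $D_c$ with probability
$1/\mu_c$, and a blank otherwise. This is well defined because $|D_c|\le\mu_c$. We
have $D_c\subseteq N_c$ and $|N_c|\le K\rho/\tau=kK\tau\le kK\mu_c$. So each outcome
of a draw has actual probability at least $1/(2kK)$ times its ideal probability.
There are $\sum_c t_c\le4M+k\le5M$ draws. It therefore suffices to show that the
bound holds with probability at least $1/2$ under ideal draws.

Under ideal draws $\E z_c=\one_{C_c}$. Fix $i$ and put
$\xi_c=\sqrt{M/\rho}\,\|\one_{C_c}-z_c\|_{\pi_i}$. The draws are independent and
$\|\one_{\{u\}}\|_{\pi_i}=1$, so $\E\xi_c^2\le(M/\rho)\mu_c^2/t_c\le1$. Changing one
draw changes $\xi_c$ by at most $2\sqrt{M/\rho}\,\mu_c/t_c$, and the squares of these
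$t_c$ bounds add up to at most $4$. Hence $\zeta_c=\max\{0,\xi_c-1\}$ satisfies
$\Pr[\zeta_c\ge t]\le e^{-t^2/2}$, which gives $\E e^{\zeta_c^2/4}\le2$. Since
$\xi_c^2\le2+2\zeta_c^2$, we obtain $\E e^{\xi_c^2/8}\le2e^{1/4}<e$.

The $\xi_c$ are independent, so $S=\frac18\sum_c\xi_c^2=MR_i/(8\rho)$ has
$\E e^S\le e^k$. From $S\le k+pe^{(S-k)/p}$ and Minkowski's inequality we get
$(\E S^p)^{1/p}\le k+p\le\eta M$. Thus $\E R_i^p\le(8\eta\rho)^p$ for every $i$.
Markov's inequality for $\sum_i R_i^p$ completes the proof.
\end{proof}

\begin{Lem}\label{lem:estimate}
In list mode, for any outcome of Step~4, with probability at least
$\frac12(2kK)^{-M}$ we have $|\widehat L_i-L_i(\sigma)|\le30\eta\rho$ for all $i$.
\end{Lem}

\begin{proof}
Let an ideal draw return each pair $(u,c)$ with $u\in D_c$ with probability
$s_c/(5\rho)$, and a blank otherwise. This is well defined by~\eqref{eq:basic}. As
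$\sum_c s_c|N_c|\le kK\rho$, each outcome again has actual probability at least
$1/(2kK)$ times its ideal probability. Under ideal draws,
\[
\E\widehat L_i=-2\sum_c\sum_{u\in D_c}\chi_c(u)\,z_c(\pi_i[u])=L_i(\sigma).
\]
By~\eqref{eq:z}, changing one draw changes $\widehat L_i$ by at most $20\rho/M$. A
deviation larger than $30\eta\rho$ thus has ideal probability at most
$2\exp(-4.5\eta^2M)\le2l^{-4.5}$. The sum of these bounds over $i$ is less than
$1/2$.
\end{proof}

It remains to analyze the rounding and the repair of the quotas.

\begin{Lem}\label{lem:round}
Let $x\in Q$ and $y_i=\max\{r_0,U_i(x)\}$. The output of Step~6 satisfies
$d(\pi,\pi_i)\le Y_i+W$ for all $i$, where $Y_i$ and $W$ are nonnegative random
variables with
\[
(\E Y_i^p)^{1/p}\le(1+O(\eta))\,y_i,\qquad \E W=O(\eta\rho).
\]
\end{Lem}

\begin{proof}
For heavy $c$ the vector $x_c$ is integral, so $\hat x_c=x_c$. Put
\[
\Gamma_c=\hat x_c(V)-x_c(V),\qquad
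\Lambda=\sum_c s_c\sum_{j=1}^g|\hat x_c(V_j)-x_c(V_j)| .
\]
Let $a_{ic}(u)=x_c(V)-2z_c(\pi_i[u])$, so that $|a_{ic}(u)|\le3s_c$
by~\eqref{eq:z}. Let
\[
S_i=\sum_{u\in V} S_{iu},\qquad
S_{iu}=\sum_{c\text{ light}}a_{ic}(u)\big(\hat x_c(u)-x_c(u)\big).
\]
By~\eqref{eq:tangent} and the definition of $U_i$,
\begin{equation}\label{eq:rounded}
d(\hat x,\pi_i)\le U_i(\hat x)-P(\hat x)
=U_i(x)-P(x)+S_i+\frac12\sum_c\Gamma_c^2 .
\end{equation}

We next show that
\begin{equation}\label{eq:repair}
d(\pi,\hat x)\le P(x)+2\Lambda+\sum_c\Gamma_c^2 .
\end{equation}
If $g=0$, then $\pi=\hat x$ and there is nothing to prove. Otherwise let $n_c^-$ and
$n_c^+$ count the elements that leave and enter set $c$ during the repair. Then
$\sum_c s_c(n_c^-+n_c^+)=P(\hat x)\le P(x)+\Lambda$. The final size of set $c$ is
$|C_c^*|\le s_c$, so at most $n_c^+s_c$ pairs are newly joined in it. Since
$n_c^-\le\hat x_c(V)\le s_c+|\Gamma_c|$, the number of its pairs that are separated
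is at most
\[
n_c^-\,\hat x_c(V)\le n_c^-s_c+s_c|\Gamma_c|+\Gamma_c^2 .
\]
Summing over $c$ and using $\sum_c s_c|\Gamma_c|\le\Lambda$ gives~\eqref{eq:repair}.

By~\eqref{eq:rounded}, \eqref{eq:repair} and the triangle inequality we may take
\[
Y_i=\max\{0,y_i+S_i\},\qquad W=2\Lambda+\frac32\sum_c\Gamma_c^2 .
\]
Let $v_c(u)=|x_c(u)-\one_{B_c}(u)|=\E(\hat x_c(u)-\one_{B_c}(u))^2$. Then
$\operatorname{Var}\hat x_c(u)\le v_c(u)$, and $\sum_c s_cv_c(V)\le5\rho$ because
$x\in Q$. Independence gives
$\E\sum_c\Gamma_c^2\le\sum_{c\text{ light}}x_c(V)\le k\rho/M\le\eta\rho$. By the
Cauchy--Schwarz inequality,
\[
\E\Lambda\le\sum_{c\text{ light}}\sum_{j=1}^g s_c\sqrt{v_c(V_j)}
\le\Big(\frac{gk\rho}{M}\Big)^{1/2}(5\rho)^{1/2}\le\sqrt5\,\eta\rho .
\]
This proves the bound on $\E W$.

For fixed $i$ the variables $S_{iu}$ are independent, have mean zero, and satisfy
$|S_{iu}|\le6\rho/M$. Up to an additive constant, $S_{iu}$ equals
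$\sum_{c\text{ light}}a_{ic}(u)(\hat x_c(u)-\one_{B_c}(u))$, a sum with at most two
nonzero terms. Hence
\[
\sum_u\operatorname{Var}S_{iu}\le2\sum_{c\text{ light}}9s_c^2\,v_c(V)
\le\frac{90\rho^2}{M}.
\]
Let $\lambda=p/y_i$, which is at most $320p/\rho$ by~\eqref{eq:scale}. Then
$|\lambda S_{iu}|\le1920\eta\le1$. Using $\max\{0,1+t\}\le e^t$ for all $t$, and
$e^t\le1+t+t^2$ for $|t|\le1$, we conclude that
\[
\E(Y_i/y_i)^p\le\E e^{\lambda S_i}\le\exp(90\lambda^2\rho^2/M)
\le\exp(O(p^2/M))\le\exp(O(\eta p)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start the list with all feasible $k$-partitions at distance zero from some input.
There are at most $l\,k!$ of them, and they cover the targets with some $r_i=0$.

Fix any other feasible target $\sigma^*$ and run a trial in list mode. With
probability at least $(k/\eps)^{-O(M)}/(ln^2)$, Step~1 succeeds and the events of
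Lemmas~\ref{lem:select}--\ref{lem:estimate} all occur. Suppose that they do. Then
$R_i\le\|R\|_p\le32\eta\rho$. By~\eqref{eq:tangent}, Lemma~\ref{lem:undo},
\eqref{eq:h} and~\eqref{eq:scale},
\[
U_i(\sigma)\le r_i+62\eta\rho+2\eta q_i\le(1+O(\eta))\,r_i\qquad\text{for all }i.
\]
The point $\sigma$ satisfies all constraints of Step~5. So the computed point $x$
has $\Phi(x)\le\Phi(\sigma)+\eta\rho$, and its constraints give
$L_i(x)\le L_i(\sigma)+60\eta\rho$. It follows that $y_i\le(1+O(\eta))r_i$ for all
$i$. By Lemma~\ref{lem:round}, Jensen's inequality and $l^{1/p}\le e^\eta$,
\[
\E\max_i\frac{d(\pi,\pi_i)}{r_i}
\le\Big(\sum_i\frac{\E Y_i^p}{r_i^p}\Big)^{1/p}+\frac{\E W}{r_0}
\le1+O(\eta)\le1+\frac\eps2 .
\]
By Markov's inequality, $\pi$ $\eps$-dominates $\sigma^*$ with conditional
probability at least $\eps/3$.

One trial thus $\eps$-dominates $\sigma^*$ with probability at least
$\theta=(k/\eps)^{-O(M)}/(ln^2)$, a bound that does not depend on $\sigma^*$. Add to
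the list the outputs of $\lceil n\ln(2k)/\theta\rceil$ independent trials. A given
target is missed with probability at most $(2k)^{-n}$, and there are at most $k^n$
targets. Finally $M=O(k/\eps+(gk+\log l)/\eps^2)$ and $l\le e^M$, which gives the
running time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $\sigma^*$ be optimal. We try all feasible $k$-partitions at distance zero from
an input, so we may assume that all $r_i$ are positive. Run a trial in norm mode.
With probability at least $(k/\eps)^{-O(M)}/(ln^2)$, Step~1 succeeds and the events
of Lemmas~\ref{lem:select}--\ref{lem:tangent} occur. Then $\sigma\in Q$, and
\eqref{eq:tangent} and Lemma~\ref{lem:undo} show that the computed point satisfies
\[
\|y\|_p\le\|r\|_p+30\eta\rho\,l^{1/p}+2\|h(I)\|_p+\|R\|_p+\eta\rho
\le(1+O(\eta))\|r\|_p .
\]
Here we used $\rho\,l^{1/p}\le320\|r\|_p$ and $\|q\|_p\le7\|r\|_p$. By
Lemma~\ref{lem:round}, the expected cost of $\pi$ is at most
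$(\sum_i\E Y_i^p)^{1/p}+l^{1/p}\E W\le(1+\eps/2)\|r\|_p$. Apply Markov's inequality
and repeat as in the previous proof, returning the best partition found.
\end{proof}

\section{NP-hardness and lower bounds}
\label{sec:hard}

The instances in this section have no quotas. We first note that it is enough to
construct them for $k=2$.

\begin{Obs}\label{obs:k}
Given an instance on $n$ elements, add the same $k-2$ new blocks, of $n^2+2$
elements each, to every input. The $k$-partitions having each new block as a set
correspond to the $2$-partitions of the old universe. Their distances from the inputs
are unchanged, and hence below $n^2/2$. Every other $k$-partition splits a new block or joins it
to another element, so it is at distance more than $n^2$ from every input.
\end{Obs}

We encode a $2$-partition by a sign vector $x\in\{\pm1\}^V$. Then~\eqref{eq:dist}
becomes
\begin{equation}\label{eq:signs}
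d(x,\pi_i)=\frac{n^2+x(V)^2}{4}-\frac12\sum_{X\in\pi_i}x(X)^2 .
\end{equation}

Without a bound on the number of sets, an instance with two inputs is solved by
either input. The bound makes this case hard. As in~\cite{BDD}, we reduce from
\textsc{Minimum Bisection}, using a large block for each vertex and a block of two
elements for each edge.

\begin{Thm}\label{thm:np}
\textsc{k-Min-CC}$(2)$ is NP-hard for every fixed $k\ge2$.
\end{Thm}

\begin{proof}
By Observation~\ref{obs:k} let $k=2$. \textsc{Minimum Bisection} asks to split the
vertices of a graph into two equal halves while cutting the fewest edges, and it is
NP-hard~\cite{GJS}. Take a graph with an even number of vertices and $m$ edges, and
let $t=m+2$. The partition $\pi_1$ has a block $X_v$ of $t$ elements for each vertex
$v$. For each edge $uv$, the partition $\pi_2$ has a block made of one element of
$X_u$ and one of $X_v$. These blocks are chosen disjoint, and the other blocks of
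$\pi_2$ are singletons.

Let $\operatorname{cut}(x)$ be the number of blocks of $\pi_2$ split by $x$.
By~\eqref{eq:signs}, the cost of $x$ is a constant plus
\[
\frac12x(V)^2+\frac12\sum_v\big(t^2-x(X_v)^2\big)+2\operatorname{cut}(x).
\]
All terms are nonnegative. If $x$ splits some $X_v$, the second term is at least
$2(t-1)>2m$. If it splits none but $x(V)\ne0$, the first term is at least
$2t^2>2m$. The remaining vectors $x$ are the bisections, and for them the expression
is twice the number of cut edges, which is at most $2m$. So the optimal solutions
are exactly the minimum bisections.
\end{proof}

With a single input, the proof of Lemma~\ref{lem:pack} shows that some packing is
optimal. The cost of a packing depends only on the sizes of its sets, so dynamic
programming finds the best one in time $n^{O(k)}$. Thus two inputs are the least
number for which Theorem~\ref{thm:np} can hold, unless $\mathrm{P}=\mathrm{NP}$.

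To study the dependence on $l$ we embed the Hamming distance $H$. For
$y\in\{\pm1\}^N$, let $\varphi(y)$ be the $2$-partition encoded by $y$ followed by
$N'=\lceil N/\eps\rceil$ entries equal to $1$.

\begin{Lem}\label{lem:hamming}
For all $y,s\in\{\pm1\}^N$ we have $d(\varphi(y),\varphi(s))\le(1+\eps)N'H(y,s)$.
From any $2$-partition $\pi$ of the same universe one can compute $x\in\{\pm1\}^N$
such that $d(\pi,\varphi(s))\ge N'H(x,s)$ for all $s$.
\end{Lem}

\begin{proof}
Let $n=N+N'\le(1+\eps)N'$. Sign vectors of length $n$ at Hamming distance $t$ encode
partitions at distance $t(n-t)$, which gives the first claim. Encode $\pi$ so that at
most half of its last $N'$ entries are $-1$, and let $x$ consist of its first $N$
entries. Let $t$ be the Hamming distance between the encodings of $\pi$ and
$\varphi(s)$. As $N'\ge2N$, we have $H(x,s)\le t\le N+N'/2\le n-H(x,s)$. Hence
$t(n-t)\ge H(x,s)(n-H(x,s))\ge N'H(x,s)$.
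\end{proof}

Cygan et al.~\cite{CLPPS} proved that, unless $\mathrm{FPT}=\mathrm{W}[1]$, there is
no approximation scheme with running time $f(\eps)$ times a fixed polynomial for
finding a binary string that minimizes the maximum Hamming distance from given
strings. By Lemma~\ref{lem:hamming} and Observation~\ref{obs:k}, the same holds for
minimizing $\max_i d(\pi,\pi_i)$ over $k$-partitions. For Pareto lists we can prove a
nearly tight bound with no complexity assumption.

\begin{Thm}\label{thm:size}
For every fixed $k\ge2$ and $\eps\le1/50$ there are instances with arbitrarily large
$l$, and with $n$ polylogarithmic in $l$, on which every $\eps$-Pareto list has
$l^{\Omega(1/\eps^2)}$ members.
\end{Thm}

\begin{proof}
By Observation~\ref{obs:k} let $k=2$. Let $a=\lfloor(50\eps)^{-2}\rfloor$, take any
integer $b\ge a$, and put $N=ab$. View vectors of length $N$ as matrices with $b$
rows and $a$ columns. The inputs are the partitions $\varphi(s)$ for all matrices
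$s=\zeta\theta^{\mathsf T}$ with $\zeta\in\{\pm1\}^b$ and $\theta\in\{\pm1\}^a$. This
family of matrices is closed under negation, and $l=2^{a+b-1}\le4^b$.

Suppose that $\pi$ $\eps$-dominates $\varphi(y)$, and let $x$ be the vector that
Lemma~\ref{lem:hamming} associates with $\pi$. For every $s$ in the family,
$H(x,s)\le(1+\eps)^2H(y,s)\le H(y,s)+3\eps N$. Since
$H(x,s)=(N-\langle x,s\rangle)/2$, applying this to $s$ and $-s$ gives
$|\langle y-x,s\rangle|\le6\eps N$. So if $\pi$ also $\eps$-dominates $\varphi(y')$,
then
\begin{equation}\label{eq:close}
\langle y-y',s\rangle\le12\eps N\qquad\text{for every $s$ in the family.}
\end{equation}

We show that~\eqref{eq:close} fails when $H(y,y')\ge N/4$. Let $v_j$ be the $j$-th
row of $y-y'$, and let $n_j\le a$ be the number of its nonzero entries. For uniform
$\theta$, the variable $\xi=\langle v_j,\theta\rangle$ has $\E\xi^2=4n_j$ and
$\E\xi^4\le3(\E\xi^2)^2$. H\"older's inequality gives
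$\E|\xi|\ge\sqrt{4n_j/3}\ge n_j/\sqrt a$. Hence some $\theta$ has
$\sum_j|\langle v_j,\theta\rangle|\ge N/(4\sqrt a)>12\eps N$. Choosing $\zeta_j$ to be
the sign of $\langle v_j,\theta\rangle$ (either sign if it is zero)
violates~\eqref{eq:close}.

A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of
$\{\pm1\}^N$. A greedy choice therefore gives at least $e^{N/8}$ vectors at pairwise
distance at least $N/4$. No partition $\eps$-dominates the images of two of them, so
every $\eps$-Pareto list has at least $e^{ab/8}\ge l^{a/12}$ members.
\end{proof}

\section{Conclusions}

When the consensus has a fixed number of sets, all trade-offs among the input
partitions are captured, within a factor $1+\eps$, by one list that can be computed
in randomized polynomial time. The PTAS for the total distance is one consequence.
Schemes for the maximum distance, for outliers, for several consensus partitions and
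for exact quotas are others. The original problem is NP-hard as soon as there are two
inputs.

For fixed $k$, the exponents of $l$ in Theorems~\ref{thm:main} and~\ref{thm:size}
differ by a factor $O(\log(1/\eps))$, and we do not know which one is the truth. We
also leave open whether the exponent of $l$ can be made independent of $k$, and
whether the same running times can be reached deterministically.

\end{document}
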